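# A Short Proof of the Learning Guarantee for Attentive Walk-Aggregating Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-aggregating graph neural networks embed a graph by summing over its walks, and attention lets them weight these walks for the task at hand. The main theorem of Demirel et al. (2022) says that learning the weights together with a linear classifier is competitive with the best linear classifier on the full walk statistics. Its proof relies on an external theorem from compressed learning. In this paper, we give a direct proof. We observe that the cost of compression is controlled by the length of a single vector, whose image is the gradient of the risk at the best compressed classifier. Convexity and polarization then suffice, and the only outside input is the textbook generalization bound for linear predictors. The resulting bound has explicit constants and no term for the embedding dimension. One constant depends on the range of the prediction scores, which the original statement leaves implicit, and we show that it cannot be made absolute.

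## 1 Introduction

A graph can be described by how many walks of each type it contains. These counts form a sparse vector of very high dimension, which the N-gram graph of Liu et al. (2019) compresses linearly. The model AWARE of Demirel et al. (2022) adds learned weights on the walks. Their Theorem 3 bounds the risk of the trained model in terms of the best available weighting, and so explains when weighting helps.

The difficulty in this theorem is the compression. The restricted isometry property (RIP) controls only sparse vectors, while the best classifier on the counts may be dense, so that classifier cannot simply be compressed along with the data. The existing proof handles this by invoking Theorem 4.2 of Arora et al. (2018), which passes through an auxiliary penalized learner in the high-dimensional space.

In this paper, we show that the auxiliary learner is unnecessary. Our analysis is summarized below.

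- **Compression.** We start from the best norm-bounded classifier in the compressed space and read off its quality from its optimality condition (Lemma 2). This takes two displayed inequalities and involves no training sample.
- **Learning.** One uniform convergence bound then gives the main theorem under its original hypotheses (Theorem 2), with an explicit regularization radius.
- **Scope.** We explain how the constants and the RIP hypothesis must be read, and we record what the same argument gives for the nonlinear model (Theorem 3).

## 2 Related Work

**Compressed learning.** The closest earlier work is that of Calderbank et al. (2009) for support vector machines and Arora et al. (2018) for convex Lipschitz losses. Their argument has four steps:

1. Write a penalized empirical minimizer on the uncompressed data as a combination of sample points with bounded coefficients.
2. Show that compression nearly preserves the norm and the predictions of such a combination.
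3. Apply the fast rate for strongly convex objectives (Sridharan et al., 2008) in both spaces.
4. Tune the penalty.

Demirel et al. (2022) then convert the penalty to a constraint by Lagrange multipliers, make the result uniform over the weightings by a net argument, and combine it with a separate uniform convergence bound.

We keep this last bound and its net argument. We also keep the idea behind step 2, that RIP extends by polarization to averages of sparse vectors (see also Candès, 2008). The other steps are removed.

**Optimality conditions and duality.** Bounding suboptimality through the gradient is the idea of the Frank–Wolfe gap (Frank and Wolfe, 1956; Jaggi, 2013). Combining the original data with the loss derivatives at a compressed solution is the idea of dual random projection (Zhang et al., 2013), where it serves to recover the uncompressed solution. Köhler and Christmann (2021) prove related perturbation bounds for penalized kernel predictors. Our contribution is to use these familiar tools to obtain the compressed learning bound directly.

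## 3 Preliminaries

We work in the setting of Theorem 3 of Demirel et al. (2022), given by their Assumptions 1 and 2. Norms of vectors are Euclidean.

**Graph data.** Each vertex of a graph $G$ carries one of $K$ attribute values. A walk of length $n$ is a sequence of $n$ vertices in which consecutive vertices are adjacent. Its *type* is the sequence $v=(v_1,\dots,v_n)$ of their attribute values. The vector $c(G)$ lists the number of walks of each type, for all lengths $n\le T$.

**Weighted walk aggregation.** Fix $W\in\mathbb R^{r\times K}$ with columns $W(1),\dots,W(K)$, and let $f_i$ be the column for the attribute of vertex $i$. A parameter $w$, written $W_w$ in the original paper, determines a score function $S_w$. AWARE computes

$$
[F_{(1)}]_i=f_i,\qquad [F_{(n)}]_i=f_i\odot\sum_{j\text{ adjacent to }i}S_w(f_j,f_i)\,[F_{(n-1)}]_j, \tag{1}
$$

where $\odot$ is the element-wise product. The embedding $f(G;w)\in\mathbb R^{rT}$ concatenates the vectors $\sum_i[F_{(n)}]_i$ for $n=1,\dots,T$.

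**Restricted isometry.** A vector is $k$-sparse if it has at most $k$ nonzero entries. A matrix $A$ is $(k,\epsilon_0)$-RIP if $(1-\epsilon_0)\|a\|\le\|Aa\|\le(1+\epsilon_0)\|a\|$ for every $k$-sparse $a$.

## 4 Theoretical Analysis

We first recall why the embedding is linear in the walk statistics. We then prove the learning guarantee, and finally turn to the nonlinear model.

### 4.1 The Effect of Weighting on the Embedding

Let $\Lambda(w)$ be the diagonal matrix whose entry at the type $v$ is $\prod_{k<n}S_w(W(v_k),W(v_{k+1}))$. Let $\mathcal M$ be block-diagonal with one block per length, where the column for $v$ in block $n$ is $W(v_1)\odot\cdots\odot W(v_n)$.

**Theorem 1** (Demirel et al., 2022, Theorem 1). *We have $f(G;w)=\mathcal M\Lambda(w)c(G)$.*

*Proof.* Unrolling (1) writes $[F_{(n)}]_i$ as the sum of

$$
\Big(\prod_{k<n}S_w(f_{i_k},f_{i_{k+1}})\Big)\,f_{i_1}\odot\cdots\odot f_{i_n}
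$$

over the walks $(i_1,\dots,i_n)$ ending at $i$. Sum over $i$ and group the walks by type. ∎

### 4.2 The Effect of Weighting on the Risk

Let $\mathcal D$ be a distribution of graphs $G$ with labels $y\in\{\pm1\}$, and let $\mathcal S$ consist of $M$ independent samples. Below, $G$ ranges over the support of $\mathcal D$. The logistic loss $\ell(g,y)=\log(1+e^{-gy})$ is convex in $g$, and its derivative in $g$ satisfies $|\ell'|\le1$.

Write $\ell_{\mathcal D}(\theta,w)$ and $\ell_{\mathcal S}(\theta,w)$ for the means of $\ell(\langle\theta,f(G;w)\rangle,y)$ over $\mathcal D$ and $\mathcal S$. Given a class $\mathcal W$ in a normed space and a radius $B_\theta$, the learner returns

$$
(\hat\theta,\hat w)\in\operatorname*{arg\,min}_{\|\theta\|\le B_\theta,\ w\in\mathcal W}\ \ell_{\mathcal S}(\theta,w).
$$

Let $\beta^*$ be the best linear classifier on $c(G)$, with risk $\ell^*_{\mathcal D}$. With $\mathcal N$ denoting the covering number and $L_f$ the Lipschitz constant in the theorem below, define

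$$
B(w)=\max_G\|\Lambda(w)c(G)\|\,\|\Lambda(w)^{-1}\beta^*\|,\qquad
\mathcal C_\epsilon=\log\mathcal N\Big(\mathcal W,\frac{\epsilon}{8B_\theta L_f}\Big)+\log\frac1\delta .
$$

The covering number is $1$ if $B_\theta L_f=0$. Finally, let $H=\sup_{G,w}B_\theta\|f(G;w)\|$, so that all prediction scores lie in $[-H,H]$.

**Theorem 2.** *Suppose that $c(G)$ is $s$-sparse, $\mathcal M$ is $(2s,\epsilon_0)$-RIP, every $\Lambda(w)$ is invertible, and $f(G;w)$ is $L_f$-Lipschitz in $w$. Fix $\delta,\epsilon\in(0,1)$ and $w_0\in\mathcal W$, and set $B_\theta=\|\Lambda(w_0)^{-1}\beta^*\|$. With probability at least $1-\delta$,*

$$
\ell_{\mathcal D}(\hat\theta,\hat w)\le\ell^*_{\mathcal D}+\epsilon+8H\sqrt{\frac{1+\mathcal C_\epsilon}{M}}+\sqrt{3\epsilon_0}\,B(w_0). \tag{2}
$$

*In particular, choosing $w_0$ to minimize $B$ gives Theorem 3 of Demirel et al. (2022):*

$$
\ell_{\mathcal D}(\hat\theta,\hat w)\le\ell^*_{\mathcal D}+2\epsilon+O\left(\sqrt{\frac{rT+\mathcal C_\epsilon}{M}}\right)+\min_{w\in\mathcal W}B(w)\times O\left(\sqrt{\epsilon_0+\frac{\mathcal C_\epsilon}{M}}\right), \tag{3}
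$$

*with implied constants $8H$ and $\sqrt3$.*

*Proof.* Apply Lemma 2 below with $A=\mathcal M$, $x=\Lambda(w_0)c(G)$ and $u=\Lambda(w_0)^{-1}\beta^*$. Here $Ax=f(G;w_0)$ by Theorem 1, and $\langle u,x\rangle=\langle\beta^*,c(G)\rangle$ because $\Lambda(w_0)$ is diagonal. We obtain $\theta_0$ with $\|\theta_0\|\le B_\theta$ and

$$
\ell_{\mathcal D}(\theta_0,w_0)\le\ell^*_{\mathcal D}+\sqrt{3\epsilon_0}\,B(w_0).
$$

On the event of Lemma 1 below,

$$
\ell_{\mathcal D}(\hat\theta,\hat w)\le\ell_{\mathcal S}(\hat\theta,\hat w)+\Delta\le\ell_{\mathcal S}(\theta_0,w_0)+\Delta\le\ell_{\mathcal D}(\theta_0,w_0)+2\Delta .
$$

This proves (2), and (3) follows since $rT\ge1$ and $\mathcal C_\epsilon\ge0$. ∎

**Lemma 1.** *With probability at least $1-\delta$, all $w\in\mathcal W$ and $\|\theta\|\le B_\theta$ satisfy*

$$
|\ell_{\mathcal D}(\theta,w)-\ell_{\mathcal S}(\theta,w)|\le\Delta:=\frac\epsilon2+4H\sqrt{\frac{1+\mathcal C_\epsilon}{M}}.
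$$

*Proof.* We may assume $\Delta<\infty$. Take a smallest cover of $\mathcal W$ by balls of radius $\epsilon/(8B_\theta L_f)$, say $N$ of them, and pick a point of $\mathcal W$ in each. Apply the textbook bound (6) of Appendix A at each picked point with $\eta=\delta/N$. With probability at least $1-\delta$, the deviation is at most $4H\sqrt{(1+\mathcal C_\epsilon)/M}$ for all picked points and all $\theta$. Replacing any $w$ by the picked point in its ball changes every score, and hence each of the two risks, by at most $\epsilon/4$. ∎

**Lemma 2.** *Let $(x,y)$ be a random pair in which $x$ is $s$-sparse, $\|x\|\le R$ and $y\in\{\pm1\}$. Let $A$ be $(2s,\epsilon_0)$-RIP. For every vector $u$, there is $\theta$ with $\|\theta\|\le\|u\|$ and*

$$
\mathbb E\,\ell(\langle\theta,Ax\rangle,y)\le\mathbb E\,\ell(\langle u,x\rangle,y)+\sqrt{3\epsilon_0}\,R\,\|u\|.
$$

*Proof.* If $\epsilon_0>1$, then $\theta=0$ works because $\ell$ is $1$-Lipschitz. Otherwise, let $\theta$ minimize the left side over the ball of radius $\|u\|$, and put

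$$
\xi=\ell'(\langle\theta,Ax\rangle,y)\,x,\qquad z=\mathbb E\,\xi .
$$

The gradient of the left side at $\theta$ is $Az$. By first-order optimality, $\theta$ minimizes $\langle\cdot,Az\rangle$ over the ball, so $\langle\theta,Az\rangle=-\|u\|\|Az\|$. Convexity of $\ell$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\big[\ell(\langle\theta,Ax\rangle,y)-\ell(\langle u,x\rangle,y)\big]\le\langle\theta,Az\rangle-\langle u,z\rangle\le\|u\|\big(\|z\|-\|Az\|\big). \tag{4}
$$

Since $\epsilon_0\le1$, the quadratic form $q(a)=\|a\|^2-\|Aa\|^2$ satisfies $|q(a)|\le3\epsilon_0\|a\|^2$ on $2s$-sparse vectors. Let $\xi'$ be an independent copy of $\xi$. Both are $s$-sparse with norm at most $R$, so polarization and the parallelogram law give

$$
q(z)=\tfrac14\,\mathbb E\big[q(\xi+\xi')-q(\xi-\xi')\big]\le\tfrac{3\epsilon_0}{4}\,\mathbb E\big[\|\xi+\xi'\|^2+\|\xi-\xi'\|^2\big]\le3\epsilon_0R^2. \tag{5}
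$$

Hence $\|z\|\le\|Az\|+\sqrt{3\epsilon_0}\,R$. Substituting this into (4) proves the lemma. ∎

This completes the proof of the main theorem.

**Remark (the constants).** Finiteness of $H$ is not an additional hypothesis. RIP and the Lipschitz condition give

$$
H\le(1+\epsilon_0)B(w_0)+B_\theta L_f\operatorname{diam}\mathcal W,
$$

which is finite whenever $B(w_0)$ and $\mathcal C_\epsilon$ are. The original proof also absorbs this scale into the first $O(\cdot)$ of (3), since the uniform convergence step in its Lemma 2(1) treats the range of the loss as a constant. Appendix B shows that (3) is false if both constants are required to be absolute for all $M$. Once $M\ge64H^2(1+\mathcal C_\epsilon)/\epsilon^2$, however, (2) bounds the excess risk by $2\epsilon+\sqrt{3\epsilon_0}\,B(w_0)$, so (3) then holds with absolute constants.

**Remark (the RIP hypothesis).** When $K,T\ge2$, the columns of $\mathcal M$ for the types $(a,b)$ and $(b,a)$ coincide. RIP on *all* $2s$-sparse vectors then forces $\epsilon_0\ge1$. Our proof does not exploit this degeneracy. It works for any matrix, and it uses RIP only on linear combinations of two vectors of the form $\Lambda(w_0)c(G)$. Theorem 2 therefore holds under this weaker condition.

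The weaker condition is compatible with repeated columns. For example, take $K=T=r=2$, columns $(1,\pm1)/\sqrt2$ for $W$, a symmetric score, and undirected graphs whose edges all join different attribute values. The condition then holds with $\epsilon_0=0$.

### 4.3 Extension to the General Setting

In the general setting of Demirel et al. (2022), $w$ collects all network parameters and $f(G;w)$ may be nonlinear in $c(G)$. The learner minimizes $\ell_{\mathcal S}$ over $w$ and over predictors $h_\theta$ in a class $\mathcal H$. It is compared with linear classifiers on the embedding $\mathcal M(w)\Lambda(w)c(G)$, whose risks we denote by $\ell^{\rm lin}$. Here $\Lambda(w)$ is again diagonal, and the form of $\mathcal M(w)$ plays no role. Put

$$
\delta_{\mathcal S}=\ell_{\mathcal S}(\hat\theta,\hat w)-\min_{\|\theta\|\le B_\theta,\ w\in\mathcal W}\ell^{\rm lin}_{\mathcal S}(\theta,w),\qquad
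\Gamma=\ell_{\mathcal D}(\hat\theta,\hat w)-\ell_{\mathcal S}(\hat\theta,\hat w).
$$

**Theorem 3.** *Suppose that $c(G)$ is $s$-sparse, $\mathcal M(w_0)$ is $(2s,\epsilon_0)$-RIP, and $\Lambda(w_0)$ is invertible. Set $B_\theta=\|\Lambda(w_0)^{-1}\beta^*\|$. With probability at least $1-\delta$,*

$$
\ell_{\mathcal D}(\hat\theta,\hat w)\le\ell^*_{\mathcal D}+\Gamma+\delta_{\mathcal S}+B(w_0)\left(\sqrt{3\epsilon_0}+3\sqrt{\frac{\log(1/\delta)}{M}}\right).
$$

*Proof.* Take $\theta_0$ from Lemma 2 as before, so that $\ell^{\rm lin}_{\mathcal D}(\theta_0,w_0)\le\ell^*_{\mathcal D}+\sqrt{3\epsilon_0}\,B(w_0)$. The definitions give $\ell_{\mathcal D}(\hat\theta,\hat w)\le\Gamma+\delta_{\mathcal S}+\ell^{\rm lin}_{\mathcal S}(\theta_0,w_0)$.

Either $\epsilon_0\le1$ or $\theta_0=0$, so the scores of $\theta_0$ are at most $2B(w_0)$ in absolute value. Its losses thus lie in an interval of length $4B(w_0)$. By Hoeffding's inequality, with probability at least $1-\delta$, its empirical risk exceeds its true risk by at most $4B(w_0)\sqrt{\log(1/\delta)/(2M)}$. ∎

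**Remark.** Theorem 5 of Demirel et al. (2022) follows whenever $\Gamma\le\epsilon+O(\sqrt{(rT+\mathcal C_\epsilon)/M})$ with high probability, which is the first assertion of their proof. Lemma 1 supplies this for linear predictors of norm at most $B_\theta$ on a Lipschitz nonlinear embedding. We do not claim it for an unrestricted $\mathcal H$, which could memorize the sample.

## 5 Conclusion

We have proved the learning guarantee for AWARE from one optimality condition, one polarization identity and one standard uniform convergence bound. The proof separates the two sources of error. Compression costs $\sqrt{3\epsilon_0}\,B(w_0)$ and needs to be controlled only at the single weighting $w_0$. Sampling is paid for through the size and scale of the class of weightings.

## References

- S. Arora, M. Khodak, N. Saunshi, K. Vodrahalli. A compressed sensing view of unsupervised text embeddings, bag-of-n-grams, and LSTMs. *ICLR*, 2018.
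- R. Calderbank, S. Jafarpour, R. Schapire. Compressed learning: universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.
- E. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 2008.
- M. F. Demirel, S. Liu, S. Garg, Z. Shi, Y. Liang. Attentive walk-aggregating graph neural networks. *TMLR*, 2022. arXiv:2110.02667.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- H. Köhler, A. Christmann. Total stability of SVMs and localized SVMs. arXiv:2101.12678, 2021.
- S. Liu, M. F. Demirel, Y. Liang. N-gram graph: simple unsupervised representation for graphs, with applications to molecules. *NeurIPS*, 2019.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
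- K. Sridharan, S. Shalev-Shwartz, N. Srebro. Fast rates for regularized objectives. *NIPS*, 2008.
- L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.

## Appendix A Toolbox from Learning Theory

**Theorem 4** (Shalev-Shwartz and Ben-David, 2014, Theorem 26.12). *Let $(a_i,y_i)_{i\le M}$ be independent copies of $(a,y)$, where $\|a\|\le R$ almost surely. For each $y$, let $\phi(\cdot,y)$ be a real $1$-Lipschitz function with absolute value at most $\kappa$ on $[-bR,bR]$. For $\eta\in(0,1)$, with probability at least $1-\eta$, all $\|\theta\|\le b$ satisfy*

$$
\mathbb E\,\phi(\langle\theta,a\rangle,y)\le\frac1M\sum_{i}\phi(\langle\theta,a_i\rangle,y_i)+\frac{2bR}{\sqrt M}+\kappa\sqrt{\frac{2\log(2/\eta)}{M}}.
$$

Fix $w$ and take $a=B_\theta f(G;w)$, $b=1$ and $R=\kappa=H$. Apply the theorem to $\phi=\pm(\ell-\log2)$, each with failure probability $\eta/2$. With probability at least $1-\eta$,

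$$
\sup_{\|\theta\|\le B_\theta}|\ell_{\mathcal D}(\theta,w)-\ell_{\mathcal S}(\theta,w)|\le H\,\frac{2+\sqrt{2\log(4/\eta)}}{\sqrt M}\le4H\sqrt{\frac{1+\log(1/\eta)}{M}}. \tag{6}
$$

## Appendix B The Dependence on the Scale of the Scores

This appendix justifies our reading of the $O(\cdot)$ notation. It is not used in the proof of Theorem 2.

**Proposition 1.** *There are no absolute constants for which (3) holds in every instance, however $B_\theta$ is chosen.*

*Proof.* Take $K=r=1$, $T=2$, $W=1$, $S_w(a,b)=awb$ and $\mathcal W=\{1,\Upsilon\}$ with $\Upsilon>1$. Then $\mathcal M=I$ and $\Lambda(w)=\operatorname{diag}(1,w)$. For $M\ge2$, define $\mathcal D$ as follows.

- With probability $1-1/M$, the graph is a single vertex, so $c=(1,0)$. Its label is $1$ with probability $3/4$.
- With probability $1/M$, the graph is a single edge, so $c=(2,2)$. Its label is uniform.

The hypotheses hold with $s=2$, $\epsilon_0=0$ and $L_f=2$. The classifier $\beta^*=(\log3,-\log3)$ gives the optimal score on both graphs, and $B(1)=4\log3$. Take $\delta=1/4$ and $\epsilon=1/M$, so that $\mathcal C_\epsilon\le\log8$. With absolute constants, the excess risk allowed by (3) tends to $0$ as $M\to\infty$, uniformly in $\Upsilon$ and $B_\theta$.

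If $B_\theta\le1$, the score on the single vertex is at most $1<\log3$. The excess risk is then at least a positive absolute constant, so (3) fails for large $M$.

Now let $B_\theta>1$. Consider the event that the edge is sampled exactly once, with some label $y_0$, and the single vertex is sampled with both labels. Its probability tends to $1/e$, so we may fix a large $M$ for which it exceeds $\delta$. On this event, comparison with $\theta=0$ gives $|\hat\theta_1|\le M\log2\le M$.

Put $t=\Upsilon^{-1/2}$. Obtain $\theta_1$ by moving $\hat\theta_1$ toward $0$ by $\min\{t,|\hat\theta_1|\}$, and let $\theta=(\theta_1,ty_0)$. Then $\|\theta\|\le\max\{|\hat\theta_1|,t\}\le B_\theta$. Comparing the learner with $(\theta,\Upsilon)$ shows that its score $\hat g$ on the edge satisfies

$$
\ell(\hat g,y_0)\le Mt+e^{2M-2\sqrt\Upsilon}.
$$

Thus $|\hat g|\to\infty$ as $\Upsilon\to\infty$, uniformly over $B_\theta>1$ and over the event. The true risk is at least $|\hat g|/(2M)$, so (3) fails for large $\Upsilon$. ∎
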